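# FORECASTING UNDER UNKNOWN DEPENDENCE: MINIMAX RATES AND A THRESHOLD AT exp(−√j)

Claude

*Autonomous unpublished manuscript*

We study one-step forecasting under square error loss with stationary Gaussian errors. The conditional variances are at least one and the autocovariance at lag $j$ is at most $Ae^{-\omega(j)}$ in absolute value, but the spectral density need not be bounded away from zero. For regular $\omega$ and large $A$, the minimax risk is governed by the series $\sum\omega(j)^2/j^2$. In Hölder regression with a uniform random design, uniformly consistent forecasting is possible if and only if this series diverges, and we then find the rate up to a logarithmic factor. When it converges, uniform consistency fails even if the covariance is known.

For a single series, we find the minimax rate up to logarithmic factors on the convergent side and show that it is $n^{-1+o(1)}$ on the divergent side. When $\omega(j)=j^\beta$, the exponent of the rate equals $\beta$ for $\beta<1/2$ and jumps to $1$ at $\beta=1/2$.

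## 1. INTRODUCTION

Yang (2004) showed that a combined forecast can perform nearly as well as the best of its candidates, and applied this to regression and to single series. What combining achieves in such applications depends on what any candidate can achieve. For regression with long-range dependent errors, Section 2.7.1 of that paper states that prediction is no harder in rate when the dependence parameter is known. It leaves the case of unknown dependence open.

In this paper, we determine how far such results can be extended when all that is known about the dependence is how fast the autocovariances decay. The critical decay turns out to be about $e^{-\sqrt j}$, far inside the range usually called short memory.

### 1.1. Setup of the Problem

Let
$$Y_i=u(X_i)+e_i,\qquad i\ge1.$$
The $X_i$ are independent and uniform on $[0,1]^d$, and they are independent of the centered stationary Gaussian sequence $(e_i)$. The function $u$ lies in a Hölder ball $\mathcal H$ of smoothness $\alpha>0$ and fixed positive radius. The *single series* problem is the case in which $u$ is known to be zero.

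With $d\mu=dx/2\pi$ on the circle, the autocovariances and the spectral density are related by $r(j)=\int e^{\mathrm ijx}f\,d\mu$. Given $X_i$ and $Z^{i-1}=(X_l,Y_l)_{l<i}$, the response has conditional mean and variance
$$m_i=u(X_i)+E(e_i\mid e_1,\dots,e_{i-1}),\qquad v_i=\operatorname{Var}(e_i\mid e_1,\dots,e_{i-1}).$$
As in Yang (2004), a procedure $\delta$ with forecasts $\hat y_i$ has risk
$$R(\delta;n)=\frac1n\sum_{i=1}^nE(m_i-\hat y_i)^2 .$$
The benchmark $m_i$ uses the same finite past as the forecaster. Procedures may depend on $n$ and on the classes under study.

### 1.2. Earlier Work on Forecasting with Dependent Errors

Rates for forecasting with an unknown spectrum are usually derived under conditions that keep the spectral density away from zero (e.g., Shibata, 1980; Goldenshluger and Zeevi, 2001; Ing and Wei, 2005; McMurry and Politis, 2015). Györfi and Lugosi (2002) give predictors that are consistent for individual Gaussian processes, which does not imply uniformity over a class. Yang (2001) finds minimax rates for estimating $u$ under dependent errors. Forecasting is a different problem, because the past errors must be recovered before their dependence can be used.

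Deep spectral zeros have been studied for a known spectrum, where the question is the size of $v_n$ (Borichev, Kononova, and Sodin, 2019; Babayan and Ginovyan, 2022). Our question is how much they add to the cost of learning the model. We are not aware of earlier statistical results in which the series $\sum\omega(j)^2/j^2$ appears. A condition of this form occurs in function theory (El-Fallah, Kellay, and Seip, 2012).

We use the link between prediction and redundancy developed by Yang and Barron (1999) and, for models with infinite memory, by Han, Jiang, and Wu (2024). Other borrowed tools are credited where they are used.

### 1.3. Classes of Error Processes

DEFINITION 1. *For $A>1$, let $\mathcal F=\mathcal F(\omega,A)$ consist of the spectral densities for which*
$$|r(j)|\le Ae^{-\omega(j)}\quad(j\ge0),\qquad v_i\ge1\quad(i\ge1).$$

Thus $1\le v_i\le A$, which is the variance condition of Yang (2004, Corollary 1). By the Kolmogorov–Szegő formula, $v_i$ decreases to $\exp\int\log f\,d\mu$. The second requirement therefore says that $\int\log f\,d\mu\ge0$.

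Condition 1. The function $\omega$ is continuous, nondecreasing, and unbounded on $[0,\infty)$, with $\omega(0)=0$. For large $t$, it is a convex function of $\log t$.

Condition 2. For large $t$, $\omega(t)/\sqrt t$ is nonincreasing.

Put
$$\Omega=\sum_{j\ge1}\frac{\omega(j)^2}{j^2}.$$
Condition 2 is needed only when $\Omega<\infty$. In that case $\omega(n)^2/n\to0$, so the condition adds only monotonicity.

Section 2 treats regression and Section 3 treats a single series. Section 4 concludes, and the proofs are in the Appendix.

## 2. FORECASTING BASED ON REGRESSION

The minimax risks with known and with unknown covariance are
$$R_n^{\rm kn}=\sup_{f\in\mathcal F}\inf_\delta\sup_{u\in\mathcal H}R(\delta;n)\ \le\ R_n^{\rm un}=\inf_\delta\sup_{f\in\mathcal F,\,u\in\mathcal H}R(\delta;n).$$

### 2.1. What Is the Price of a Spectral Trough?

An error in estimating $u$ acts as white noise added to the residuals. This noise fills any trough of $f$ that lies below it, and the forecaster loses what the trough contributed to predictability.

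PROPOSITION 1. *There is a constant $b>1$, depending only on $\alpha$, with the following property. Suppose that $r(0)\le A$, that $v_i\ge1$ for all $i$, and that $f\le n^{-b}$ on an arc of length $w\in[n^{-1/2},\pi]$. Then, even when $f$ is known,*
$$\inf_\delta\sup_{u\in\mathcal H}R(\delta;n)\ge c\,w\log n\qquad(n\ge n_0),$$
*where $c>0$ and $n_0$ depend only on $A$ and $\mathcal H$.*

**Example 1.** For $0<\gamma<1$ and $0<s<1$, let
$$f(x)=\sigma^2|1-e^{\mathrm ix}|^{\gamma-1}\exp\big(-|1+e^{\mathrm ix}|^{-s}\big).$$
This is a fractionally integrated spectrum multiplied by a smooth factor that is positive at zero, so $r(j)\sim cj^{-\gamma}$. Because $\log f$ is integrable, we can choose $\sigma$ so that $v_i\ge1$. Proposition 1 applies with $w$ of order $(\log n)^{-1/s}$ and gives the lower bound
$$c(\log n)^{1-1/s}.$$

The proof of Proposition 1 uses only functions of the first coordinate. Taking $\alpha=1$, we obtain the same bound for the neural net class $N(C)$ of Yang (2004), which contains a ball of Lipschitz functions of that coordinate. Hence the rate $O(n^{-1/2})$ stated there for known $\gamma$ cannot hold uniformly over $N(C)$ without a further assumption on the spectrum. (Yang's discussion draws on a technical report whose precise assumptions we have not examined.)

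### 2.2. Forecasting when the Series Converges

THEOREM 1. *Assume Conditions 1 and 2 and $\Omega<\infty$. There is a constant $A_0=A_0(\omega,\alpha)$ such that, for $A\ge A_0$,*
$$\liminf_{n\to\infty}R_n^{\rm kn}>0 .$$

Some restriction on $A$ is necessary. If $e^{-\omega(j)}$ is summable and $A$ is close to one, every $f\in\mathcal F$ is uniformly close to one.

### 2.3. Forecasting when the Series Diverges

THEOREM 2. *Assume Condition 1 and $\Omega=\infty$, and let $A>1$. The members of $\mathcal F$ are infinitely differentiable, and the orders of their zeros are bounded. Let $2k$ be the largest order, with $k=0$ if there are no zeros, and put $\kappa=\max(k,1/2)$. Then, for large $n$,*
$$c\,n^{-\alpha/(\alpha+\kappa d)}\le R_n^{\rm kn}\le R_n^{\rm un}\le C\,n^{-\alpha/(\alpha+\kappa d)}\log n,$$
*where $c,C>0$ do not depend on $n$.*

Remarks.

1. Under Conditions 1 and 2 and for large $A$, Theorems 1 and 2 show that $R_n^{\rm un}\to0$ if and only if $\Omega=\infty$. On either side, knowing the covariance improves the worst-case risk by at most a logarithmic factor.
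2. The independent-error rate $n^{-2\alpha/(2\alpha+d)}$ survives only when $k=0$. Each density $|1-e^{\mathrm ix}|^{2l}$ belongs to $\mathcal F$ for large $A$, so $k\to\infty$ as $A\to\infty$.

## 3. FORECASTING A SINGLE SERIES

Now let $u=0$ and put $R_n^{0}=\inf_\delta\sup_{f\in\mathcal F}R(\delta;n)$. The only difficulty left is that $f$ is unknown.

### 3.1. The Rate when the Series Converges

For large $n$, define $n^*$ and $\gamma_n$ by
$$\omega(n^*)=2\omega(n),\qquad\gamma_n=\frac{\omega(n)}{\log(n^*/n)}.$$
Between lags $n$ and $n^*$, the envelope falls by the same factor as $j^{-\gamma_n}$. Thus $\gamma_n$ is its effective power-law exponent at the sample size.

THEOREM 3. *Assume Conditions 1 and 2 and $\Omega<\infty$. There is a constant $A_0=A_0(\omega)$ such that, for $A\ge A_0$ and large $n$,*
$$\frac c{\gamma_n}\le R_n^0\le\frac{C\log^2(e+\gamma_n)}{\gamma_n},$$
*where $c,C>0$ do not depend on $n$. The upper bound holds for every $A>1$.*

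For the lower bound, we open a trough of width $1/\omega(n)$ and place about $n/\omega(n)$ narrow peaks in it. The peaks are too small to violate the envelope, but their positions matter for forecasting.

For the upper bound, we approximate $f$ from below by a step function. We represent the remainder by a Poisson number of sinusoids, and we mix over both parts. The forecast is a truncated median of the resulting predictive density. This density is a continuous version of the combined density forecast in Yang (2004, Section 2.4).

### 3.2. The Rate when the Series Diverges

THEOREM 4. *Assume Condition 1 and $\Omega=\infty$, and let $A>1$. Then, for large $n$,*
$$\frac cn\le R_n^0\le\frac{CN_n\log^2n}{n},\qquad N_n=\min\{N\in\mathbb N:\omega(N)\ge C\log n\}=n^{o(1)},$$
*where $c,C>0$ do not depend on $n$.*

### 3.3. Comparison of the Rates

For large $A$, the theorems give the following orders. The factors in brackets are the gaps between our upper and lower bounds.

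| $\omega(t)$ for large $t$ | Single series | Regression |
|---|---|---|
| $(\log t)^p$, $p>1$ | $(\log n)^{1-p}$  $[(\log\log n)^2]$ | $1$ |
| $t^\beta$, $0<\beta<1/2$ | $n^{-\beta}$  $[\log^2n]$ | $1$ |
| $\sqrt t/(\log t)^p$, $p>1/2$ | $n^{-1/2}(\log n)^p$  $[\log^2n]$ | $1$ |
| $\sqrt t/(\log t)^p$, $0<p\le1/2$ | $n^{-1}$  $[(\log n)^{4+o(1)}]$ | $n^{-\alpha/(\alpha+\kappa d)}$  $[\log n]$ |
| $t^\beta$, $\beta\ge1/2$ | $n^{-1}$  $[(\log n)^{2+1/\beta}]$ | $n^{-\alpha/(\alpha+\kappa d)}$  $[\log n]$ |

None of the classes covered by Theorems 3 and 4 has a single series rate $n^{-\rho}$ with $1/2<\rho<1$. If $f$ is also required to exceed a positive constant, the proof of Theorem 4 gives $n^{-1+o(1)}$ for every row of the table. The threshold is therefore due entirely to spectral troughs.

## 4. CONCLUDING REMARKS

Bounded conditional variances and rapidly decaying autocovariances do not by themselves give the familiar forecasting rates. Under our regularity conditions, they exclude zeros of infinite order, for every $A$, exactly when $\sum\omega(j)^2/j^2$ diverges. On the other side of this threshold, and for large $A$, regression forecasts cannot be uniformly consistent and single series forecasts converge more slowly than $n^{-1/2}$. The lower bounds apply to all procedures, including every way of combining forecasts.

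We have not removed the logarithmic gaps in the table. Our procedures use the horizon and the class, and they are not designed for computation. The upper bounds rely on normality.

## REFERENCES

Alaoui, A. & M.W. Mahoney (2015) Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems* 28.

Babayan, N.M. & M.S. Ginovyan (2022) Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603.

Borichev, A., A. Kononova, & M. Sodin (2019) Notes on the Szegő minimum problem. I. Measures with deep zeroes. arXiv:1902.00874.

Carbery, A., M. Christ, & J. Wright (1999) Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12, 981–1015.

Dereziński, M., F. Liang, & M.W. Mahoney (2019) Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.

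Duffin, R.J. & J.J. Eachus (1942) Some notes on an expansion theorem of Paley and Wiener. *Bulletin of the American Mathematical Society* 48, 850–855.

El-Fallah, O., K. Kellay, & K. Seip (2012) Cyclicity of singular inner functions from the corona theorem. *Journal of the Institute of Mathematics of Jussieu* 11, 815–824.

Goldenshluger, A. & A. Zeevi (2001) Nonasymptotic bounds for autoregressive time series modeling. *Annals of Statistics* 29, 417–444.

Györfi, L. & G. Lugosi (2002) Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*. Kluwer.

Han, Y., T. Jiang, & Y. Wu (2024) Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Ing, C.-K. & C.-Z. Wei (2005) Order selection for same-realization predictions in autoregressive processes. *Annals of Statistics* 33, 2423–2474.

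Kolchinsky, A. & B.D. Tracey (2017) Estimating mixture entropy with pairwise distances. *Entropy* 19, 361.

Kolmogorov, A.N. & V.M. Tikhomirov (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2), 3–86.

Levin, B.Ja. (1964) *Distribution of Zeros of Entire Functions*. American Mathematical Society.

McMurry, T.L. & D.N. Politis (2015) High-dimensional autocovariance matrices and optimal linear prediction. *Electronic Journal of Statistics* 9, 753–788.

Shibata, R. (1980) Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Annals of Statistics* 8, 147–164.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Yang, Y. (2001) Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.

Yang, Y. (2004) Combining forecasting procedures: Some theoretical results. *Econometric Theory* 20, 176–222.

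Yang, Y. & A.R. Barron (1999) Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1564–1599.

## APPENDIX: PROOFS OF THE RESULTS

The proofs use Lemmas 1–6, which are given at the end. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $f$, or $u$. We write $D$, $I$, and $h$ for Kullback–Leibler divergence, mutual information, and differential entropy.

Let $T(g)$ be the $n\times n$ matrix with entries $\int\cos((j-l)x)g\,d\mu$, and let $T=T(f)$ have eigenvalues $\lambda_j$. Let $\mathcal P_M$ be the span of $e^{\mathrm ijx}$, $0\le j<M$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. The quadratic form of $T$ is $q\mapsto\int|q|^2f\,d\mu$ on $\mathcal P_n$, or on the span of any $n$ consecutive frequencies.

By Condition 1, $\omega(t)\ge c\log t$ for large $t$, and either $\omega(t)=O(\log t)$ or $\omega(t)/\log t\to\infty$. The second case holds if $\Omega=\infty$ or if $\gamma_n$ is unbounded. In that case $\mathcal F$ is uniformly bounded, and the Fourier partial sums $p_N$ of $f$ satisfy
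$$\sup|f-p_N|\le\epsilon_N:=e^{-\omega(N)/2}\qquad\text{for large }N.\tag{A.1}$$

**Proof of Proposition 1.** Let $M=n^3$ and $\chi(t)=(t(1-t))_+^{\lceil\alpha\rceil+1}$. Take independent $\theta_l$, uniform on $[-1,1]$, and put
$$u_\theta(x)=cM^{-\alpha}\sum_{l=0}^{M-1}\theta_l\chi(Mx_1-l).$$
For small $c$, these functions lie in $\mathcal H$.

With probability at least $1/2$, the first coordinates of the $X_i$ fall in distinct cells, each at relative distance at least $n^{-2}$ from the ends of its cell. Fix such a design. The values $\xi_i=u_\theta(X_i)$ are then independent and uniform on intervals of length at least $n^{-b_1}$, where $b_1$ depends only on $\alpha$. Set $b=2b_1+5$.

By Lemma 2 with $\epsilon=n^{-b}$, the matrix $T$ has $p\ge cnw$ eigenvalues not exceeding $2n^{-b}$. Let $P$ be the $p\times n$ matrix whose rows are corresponding orthonormal eigenvectors. By the Cauchy–Binet formula, some $p\times p$ minor of $P$ has modulus at least $n^{-p/2}$. Conditioning on the other coordinates of $\xi$ gives $h(P\xi)\ge-(b_1+\frac12)p\log n$. For this design, therefore,
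$$I(\theta;Y)\ge h(P\xi+Pe)-h(Pe)\ge h(P\xi)-\frac p2\log(Cn^{-b})\ge p\log n.$$
Averaging over the design and applying Lemma 1(b) completes the proof. ■

**Proof of Theorem 1.** Take $w=1/\log n$ in Lemma 3 and consider $f_w+n^{-b-1}$. Its Fourier coefficients are bounded by $2e^{-\omega(j)}$. Its logarithmic integral is at least $-C_1$, where $C_1$ depends only on $\omega$ and $\alpha$. Hence $f=e^{C_1}(f_w+n^{-b-1})$ lies in $\mathcal F$ when $A\ge2e^{C_1}$. It is at most $n^{-b}$ on $[-w,w]$, so Proposition 1 applies. ■

**Proof of Theorems 2 and 4.** The assertions about smoothness and zeros are in Lemma 5.

*Upper bounds.* Write $\lambda_j=\int|q_j|^2f\,d\mu$, where the $q_j$ form an orthonormal basis of $\mathcal P_n$. Then $\sum|q_j|^2=n$. Jensen's inequality and Lemma 5 give
$$\sum_j\log(1+3\epsilon^2/\lambda_j)\le n\int\log(1+3\epsilon^2/f)\,d\mu\le Cn\epsilon^{1/\kappa}.\tag{A.2}$$

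Let $n^{-\kappa}\le\epsilon\le1$. Round the coefficients of $p_{N_n}$ and add $2\epsilon^2$. By (A.1), this yields $\tilde f$ with $f+\epsilon^2\le\tilde f\le f+3\epsilon^2$, taken from a list of log-cardinality at most $CN_n\log n$.

The ball $\mathcal H$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959). Adding constants from a grid costs a further $C\log n$ and yields $\tilde u$ with
$$\sup|u-\tilde u|\le3\epsilon,\qquad|E(u-\tilde u)(X_1)|\le\epsilon/\sqrt n.$$
The vector $\xi=((u-\tilde u)(X_i))_{i\le n}$ satisfies $E\xi\xi'\preceq10\epsilon^2\,\mathrm{Id}$. Since $T(\tilde f)\succeq T+\epsilon^2\,\mathrm{Id}$,
$$2D(P_{u,f}\|P_{\tilde u,\tilde f})\le\sum_j\log(1+3\epsilon^2/\lambda_j)+10\sum_j\frac{\epsilon^2}{\lambda_j+\epsilon^2}\le Cn\epsilon^{1/\kappa}.$$
The last step uses (A.2) and $y/(1+y)\le\log(1+y)$. The uniform mixture $Q$ over the two lists thus satisfies
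$$D(P_{u,f}\|Q)\le C\big(\epsilon^{-d/\alpha}+N_n\log n+n\epsilon^{1/\kappa}\big).$$
Here $N_n=n^{o(1)}$, because $\omega(t)/\log t\to\infty$. For Theorem 2, take $\epsilon=n^{-\kappa\alpha/(\alpha+\kappa d)}$. For Theorem 4 the first term is absent, and we take $\epsilon=n^{-\kappa}$. Lemma 1(a) gives both upper bounds.

*Lower bound in Theorem 4.* Take two MA(1) processes with $r(0)=(1+A)/2$ and $r(1)=\pm c$, with $c$ small. Both belong to $\mathcal F$ and give $Y_1$ the same law, but their values of $m_2$ have opposite signs. The loss at time 2 gives $R_n^0\ge c/n$.

*Lower bound in Theorem 2.* If $k=0$, use white noise. Each forecast is then an estimator of $u$ from at most $n$ observations, and the classical lower bound $cn^{-2\alpha/(2\alpha+d)}$ for squared $L^2$ risk (Stone, 1982) applies to the average of these estimators.

Let $k\ge1$, and fix $f\in\mathcal F$ with a zero of order $2k$. Put $w=n^{-\alpha/(\alpha+kd)}$. Then $f\le Cw^{2k}$ on an arc of length $w$. By Lemma 2 with $\epsilon=n^{-k-1}$, we can choose $p\asymp nw$ eigenvalues not exceeding $Cw^{2k}$. Define $P$ from them as before.

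Divide the cube into $M\asymp nw$ equal subcubes. On the $l$th, place a rescaled copy $\varphi_l$ of a fixed nonzero smooth bump with mean zero and modulus at most one. Since $M^{-\alpha/d}\asymp w^k$, the functions $cw^k\sum\theta_l\varphi_l$ with $\theta_l=\pm1$ lie in $\mathcal H$. Let the signs be independent and fair, and put $\Phi=(\varphi_l(X_i))_{i,l}$ and $B=\Phi'P'P\Phi$.

Independence, Pinsker's inequality, and comparison with the best linear predictor of $\theta$ give, in turn,
$$I(\theta;Z^n)\ge\sum_lI(\theta_l;PY\mid X)\ge\frac12\sum_lE\big[E(\theta_l\mid PY,X)^2\big]\ge c\,E\operatorname{tr}B(\mathrm{Id}+B)^{-1}.$$
By the Cauchy–Schwarz inequality, the last expectation is at least $(E\operatorname{tr}B)^2/E\operatorname{tr}(B+B^2)$.

The diagonal entries of $\Phi\Phi'$ lie in $[0,1]$ and have a fixed positive mean. The entries above the diagonal are centered and uncorrelated, with variances at most $1/M$. Hence
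$$E\operatorname{tr}B\asymp p,\qquad E\operatorname{tr}B^2=E\|P\Phi\Phi'P'\|_F^2\le2p+4p^2/M\le Cp.$$
Thus $I(\theta;Z^n)\ge cnw$, and Lemma 1(b) gives $R_n^{\rm kn}\ge cw$. ■

**Proof of Theorem 3.** Put $W=\omega(n)$. Condition 2 gives $n^*\ge4n$, so $\gamma_n\le W=o(\sqrt n)$.

*Lower bound.* Apply Lemma 4 with
$$w=1/W,\qquad f_*=f_w,\qquad J=(0,w),\qquad N=C_0n^*,\qquad a=e^{-\omega(N)},$$
where $f_w$ comes from Lemma 3. We have $\omega(N)\le2\sqrt{C_0}\,W$ and $\log N\le C\omega(N)$. Hence $\log(N^2/a)\le CW=o(nw)$, and the hypotheses hold.

The resulting densities $f_\theta$ have Fourier coefficients bounded by $3e^{-\omega(j)}$. Their logarithmic integrals are at least $-C-w\log(N^2/a)\ge-C_1$. After multiplication by $e^{C_1}$, they lie in $\mathcal F$ for $A\ge3e^{C_1}$. Moreover,
$$I(\theta;Y_1,\dots,Y_n)\ge cnw\log(n^*/n)=cn/\gamma_n .$$
This exceeds $\sqrt n$, so Lemma 1(b) gives $R_n^0\ge c/\gamma_n$.

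*Upper bound.* If $\gamma_n$ is bounded, the forecast zero suffices. Otherwise (A.1) holds, and we proceed in three steps.

*Step 1: the leverage function.* For $\epsilon\ge0$, let
$$K_\epsilon(x)=\max_{0\ne q\in\mathcal P_n}\frac{|q(x)|^2}{\int|q|^2(f+\epsilon)\,d\mu},\qquad K=K_0,\qquad U(\epsilon)=\sum_j\frac{\epsilon}{\lambda_j+\epsilon}.$$
Thus $K_\epsilon(x)$ is the quadratic form of $(T+\epsilon\,\mathrm{Id})^{-1}$ at $(e^{\mathrm ijx})_{j\le n}$. It is an analogue of a ridge leverage score (Alaoui and Mahoney, 2015). We have $K_\epsilon\le K$, $\int Kf\,d\mu=n$, and $\int(K-K_\epsilon)f\,d\mu=U(\epsilon)$. Since $\det T=\prod v_i\ge1$,
$$\int_0^1U(\epsilon)\frac{d\epsilon}\epsilon=\log\frac{\det(T+\mathrm{Id})}{\det T}\le n\log(1+A).\tag{A.3}$$
Because $U$ is increasing, this gives $U(\epsilon_n)\le Cn/W$.

Let $N\ge n$. Then $f\le p_N+\epsilon_N\le2(f+\epsilon_N)$. The nonnegative trigonometric polynomial $|q|^2(p_N+\epsilon_N)$ has degree at most $2N-1$, so its maximum is at most $4N$ times its mean. Hence $K_{\epsilon_N}f\le8N$. Also $K_\epsilon\le n/\epsilon$. It follows that
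$$\int(Kf-8N)_+\,d\mu\le U(\epsilon_N),\qquad\int(K-n/\epsilon)_+f\,d\mu\le U(\epsilon).\tag{A.4}$$

We have $\omega(N)\ge\gamma_n\log(N/n)$, by monotonicity for $N\le n^*$ and by convexity for $N\ge n^*$. Thus $\epsilon_N\le(n/N)^{\gamma_n/2}$. Integrate the two bounds in (A.4) against $dN/N$ on $(n,\infty)$ and $d\epsilon/\epsilon$ on $(0,1)$, respectively. Using (A.3) and the identity
$$\int_s^\infty(y-t)_+\frac{dt}t=y\log_+(y/s)-(y-s)_+,$$
we obtain
$$\int Kf\log_+\frac{Kf}{8n}\,d\mu\le\frac{Cn}{\gamma_n},\qquad\int Kf\log_+\frac Kn\,d\mu\le Cn.\tag{A.5}$$

*Step 2: the mixture.* A marked point is a triple $z=(x,\phi,l)$, where $x$ and $\phi$ lie on the circle and $l\in\{0,1,\dots\}$. Associate with it the vector
$$\zeta_z=\Big(\frac2{ne^l}\Big)^{1/2}\big(\cos(jx+\phi)\big)_{j\le n}.$$
Densities below are relative to $\mu\times\mu\times$ counting measure. Let $\Pi_0$ be the law of a Poisson process $\Xi$ whose intensity $\nu_0$ has density $(n/W)(1-e^{-1/W})e^{-l/W}$. Its total mass is $|\nu_0|=n/W$.

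Draw $g$ uniformly from the family $\mathcal G$ of Lemma 6, and draw $\Xi$ from $\Pi_0$. Let $Q$ be the resulting mixture of the laws $N(0,\Sigma)$, where
$$\Sigma=T(g)+\sum_{z\in\Xi}\zeta_z\zeta_z'.$$
The law $Q$ does not depend on $f$.

*Step 3: the divergence.* Fix $f$ and the function $g$ that Lemma 6 assigns to it. Put $l(x)=\lceil\log_+(K(x)/n)\rceil$. Since $f$ is bounded, $K\ge cn$, and so $K\le ne^{l(x)}\le CK$. Let $\nu$ have density $ne^{l}(f-g)(x)\mathbf 1\{l=l(x)\}$. Then
$$T(g)+\int\zeta_z\zeta_z'\,d\nu=T,\qquad\zeta_z'T^{-1}\zeta_z\le2\quad\nu\text{-a.e.}$$
By (A.4) and Lemma 6,
$$|\nu|\le C\int Kf\,(1-g/f)\,d\mu\le Cn\int(1-g/f)\,d\mu+CU(\epsilon_n)\le Cn/W.\tag{A.6}$$

For a Poisson process with intensity $\nu$ and any matrix $B$,
$$E_\nu\det\Big(B+\sum_{z\in\Xi}\zeta_z\zeta_z'\Big)=\det\Big(B+\int\zeta_z\zeta_z'\,d\nu\Big).\tag{A.7}$$
We take this identity, and the tilting that follows, from Dereziński, Liang, and Mahoney (2019). To verify it, expand the determinant multilinearly about $B$. Terms that repeat a rank-one matrix vanish, and sums over distinct points have the product measures of $\nu$ as their means.

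Let $\Pi$ have density $\det\Sigma/\det T$ relative to this Poisson law. By (A.7), $\Pi$ is a probability measure. Differentiating (A.7) in $B$ gives $E_\nu\operatorname{adj}\Sigma=\operatorname{adj}T$, that is, $E_\Pi\Sigma^{-1}=T^{-1}$. Mecke's formula and (A.7) show that the mean measure of $\Xi$ under $\Pi$ is $(1+\zeta_z'T^{-1}\zeta_z)\nu\le3\nu$. Because $T(g)\preceq T$,
$$V:=E_\Pi\log\frac{\det\Sigma}{\det T}\le E_\Pi\big(\operatorname{tr}T^{-1}\Sigma-n\big)\le E_\Pi\sum_{z\in\Xi}\zeta_z'T^{-1}\zeta_z\le6|\nu|.$$

The Gaussian and Poisson likelihood formulas now give
$$E_\Pi D\big(N(0,T)\|N(0,\Sigma)\big)=\frac V2,\qquad D(\Pi\|\Pi_0)\le V+|\nu_0|+3\int\log_+\frac{d\nu}{d\nu_0}\,d\nu .$$
On the support of $\nu$,
$$\log_+\frac{d\nu}{d\nu_0}\le C\log W+\log_+\frac{Kf}{8n}+\frac1W\log_+\frac Kn .$$
The $x$-marginal of $\nu$ has density at most $CKf$. Jensen's inequality, (A.5), and (A.6) therefore yield
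$$D\big(N(0,T)\|Q\big)\le\log|\mathcal G|+D(\Pi\|\Pi_0)+\frac V2\le Cn\Big(\frac{\log W}W+\frac1{\gamma_n}\Big)\le\frac{Cn\log(e+\gamma_n)}{\gamma_n}.$$
Lemma 1(a) completes the proof. ■

The first lemma relates risk to information. It applies to classes in which $1\le v_i\le A$.

LEMMA 1.

(a) *Suppose that $Q$ has the true design law and a density for the responses, and that $D(P\|Q)\le n\Delta$ for every law $P$ of $Z^n$ in the class. Then some procedure has risk at most $C\Delta\log(e+1/\Delta)$ throughout the class.*

(b) *For any prior on an index $\theta$ of the class and any procedure,*
$$nE_\theta R(\delta;n)\ge2I(\theta;Z^n)-Cn^{1/3}\log n.$$
*The last term can be omitted if $f$ does not depend on $\theta$.*

**Proof.** (a) Let $\tilde y_i$ be a median of the predictive law under $Q$, and let $D_i$ be the divergence of $N(m_i,v_i)$ from that law. Pinsker's inequality, applied to the half-line ending at $\tilde y_i$, gives $\min\{1,(m_i-\tilde y_i)^2\}\le CD_i$. By the chain rule, $\sum ED_i\le n\Delta$.

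Let $\hat y_i$ be $\tilde y_i$ truncated to $[-t,t]$, where $t\ge1$. Then
$$(m_i-\hat y_i)^2\le4t^2\min\{1,(m_i-\tilde y_i)^2\}+4m_i^2\mathbf 1\{|m_i|>t\}.$$
The variable $m_i$ is the sum of a bounded variable and a centered normal variable with variance at most $A$. The risk is thus at most $Ct^2\Delta+Ce^{-ct^2}$. Take $t^2=C\log(e+1/\Delta)$.

(b) Round each $\log v_i$ up to a multiple of $n^{-1/3}$, and call the resulting variance $\tilde v_i$. Since $v_i$ is monotone, there are at most $\exp(Cn^{1/3}\log n)$ possible sequences. Let $Q$ be the uniform mixture, over these sequences, of the laws with conditionals $N(\hat y_i,\tilde v_i)$. We have
$$D\big(N(m_i,v_i)\|N(\hat y_i,\tilde v_i)\big)\le\tfrac12(m_i-\hat y_i)^2+n^{-2/3}.$$
Now use $I(\theta;Z^n)\le E_\theta D(P_\theta\|Q)$. For fixed $f$, take $\tilde v_i=v_i$. ■

LEMMA 2. *Let $J$ be an arc of length $w\le\pi$ and let $0<\epsilon\le1/2$. Suppose that $nw\ge C\log(1/\epsilon)$ for a large absolute constant $C$. Then there is a trigonometric polynomial $G$ of degree at most $n/4$ such that $0\le G\le1$, $G\ge1/2$ on the middle half of $J$, and $G\le\epsilon$ off $J$. Moreover, $T(f)$ has at least $cnw$ eigenvalues not exceeding $\sup_Jf+Cn\epsilon^2r(0)$.*

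**Proof.** Let $g$ be a Fejér mean, of order $C/w$, of the indicator of the middle three quarters of $J$. Then $0\le g\le1$, with $g\ge3/4$ on the middle half and $g\le1/4$ off $J$. Put
$$G=\Pr\{\operatorname{Bin}(p,g)\ge p/2\},\qquad p=\lceil8\log(1/\epsilon)\rceil.$$
This is a polynomial of degree at most $p$ in $g$, and Hoeffding's inequality gives the stated bounds.

Let $M=\lfloor n/4\rfloor$ and $x_l=2\pi l/M$. Consider those $q\in\mathcal P_M$ that vanish at every $x_l$ outside the middle half of $J$. They form a space of dimension at least $cnw$. The product $Gq$ uses at most $3M$ consecutive frequencies, so the discrete Parseval identity gives
$$\|q\|^2=\frac1M\sum_l|q(x_l)|^2\le\frac4M\sum_l|Gq(x_l)|^2\le12\|Gq\|^2 .$$
Also $\int|Gq|^2f\,d\mu\le\|Gq\|^2\sup_Jf+\epsilon^2M\|q\|^2r(0)$. The min–max principle finishes the proof. ■

LEMMA 3. *Assume Conditions 1 and 2 and $\Omega<\infty$. For every $w\in[0,1)$, there is an even function $0\le f_w\le1$ that vanishes on $[-w,w]$, has Fourier coefficients bounded by $e^{-\omega(|j|)}$, and satisfies*
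$$\int_{w<|x|\le\pi}\log(1/f_w)\,d\mu\le C,$$
*where $C$ depends only on $\omega$.*

**Proof.** There is a bounded symmetric variable $\xi$ with $|Ee^{\mathrm it\xi}|\le e^{-\sqrt{|t|}}$ for $|t|\ge1$. Indeed, take $\xi=C\sum_ll^{-3/2}\xi_l$ with $\xi_l$ independent and uniform on $[-1,1]$. At least $\lfloor(C|t|/e)^{2/3}\rfloor$ factors of its characteristic function have modulus at most $1/e$.

Put $\omega_s=\omega(2^s)$ for $s\ge s_0$, with $s_0$ large. Let $\eta_s$ be $2^{-s}$ times a sum of $\lceil\omega_s\rceil$ independent copies of $\xi$. Then $|\eta_s|\le y_s:=C\omega_s2^{-s}$. For $j\ge2^s$, Condition 2 gives
$$|Ee^{\mathrm ij\eta_s}|\le\exp\big(-\omega_s\sqrt{j/2^s}\big)\le e^{-\omega(j)}.$$
Define
$$f_w(x)=\sum_{s\ge s_0}2^{-s}e^{-\omega_s}\Pr\{\operatorname{dist}(x+\eta_s,2\pi\mathbb Z)>w+y_s\}.$$
This vanishes on $[-w,w]$. The $j$th coefficient of the $s$th term is bounded by $2^{-s}e^{-\omega(j)}$. For $j\ge2^s$ this follows from the preceding bound, and for $j<2^s$ from monotonicity of $\omega$.

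Finally, $\log(1/f_w(x))\le s+\omega_s$ when $w+2y_s<|x|\le\pi$. The integral is therefore at most
$$C+C\sum_sy_s(s+1+\omega_{s+1})\le C+C\sum_s\omega_s^22^{-s}<\infty.\qquad■$$

LEMMA 4. *There are absolute constants $C_0\ge1$ and $c>0$ with the following property. Let $f_*\ge0$ be even, with $\int f_*\,d\mu\le1$, and let it vanish on an interval $J\subset(0,\pi)$ of length $w$. Suppose that*
$$N\ge C_0n,\qquad0<a\le1,\qquad nw\ge C_0\log(N/a).$$
*Then there is a finite family of even nonnegative trigonometric polynomials $H_\theta$, of degree at most $N$ and mean at most one, such that the spectral densities $f_\theta=f_*+a(H_\theta+N^{-2})$ satisfy, for uniform $\theta$,*
$$I(\theta;Y_1,\dots,Y_n)\ge cnw\log(N/n).$$

**Proof.** Let $M$ and $x_l$ be as in Lemma 2, and take $G$ from that lemma with $\epsilon=a/N$. Let $\Lambda$ index the nodes in the middle quarter of $J$, so that $cnw\le|\Lambda|\le M/2$. Put $S=\lfloor\sqrt{N/n}\rfloor$, and let $\tau>0$ be a small absolute constant.

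For $l\in\Lambda$, let $\theta_l$ range over the points $x_l+\tau s/(MS)$, $1\le s\le S$. For other $l$, put $\theta_l=x_l$. Let $\psi\ge0$ be a Jackson kernel of degree at most $N$, with $\int\psi\,d\mu=1$ and $\int y^2\psi\,d\mu\le C/N^2$. Define
$$H_\theta(x)=\frac1M\sum_{l\in\Lambda}\{\psi(x-\theta_l)+\psi(x+\theta_l)\}.$$

*Interpolation.* For $z\in\mathbb C^M$, write $|z|^2=M^{-1}\sum|z_l|^2$. For $q\in\mathcal P_{2M}$ and real $y$, we have $|(q(x_l+y))_l|\le\sqrt2\|q\|$ and $\|q'\|\le2M\|q\|$. Following Duffin and Eachus (1942), expand in a Taylor series. When all $|t_l|\le\tau/M$, this gives
$$\big|(q(x_l+y+t_l)-q(x_l+y))_l\big|\le\sqrt2(e^{2\tau}-1)\|q\|.\tag{A.8}$$
For small $\tau$, apply this to $q$ and $q'$ to obtain
$$\big|(q(\pm\theta_l+y))_l\big|\le2\|q\|,\qquad\big|(q(\theta_l+y)-q(\theta_l))_l\big|\le4M|y|\,\|q\|.\tag{A.9}$$

Write $q=q_1+(e^{\mathrm iMx}-1)q_2$ with $q_1,q_2\in\mathcal P_M$. At the nodes, $q=q_1$ and $q'/M=q_1'/M+\mathrm iq_2$. Hence
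$$\|q\|\le3\big|(q(x_l))_l\big|+2\big|(q'(x_l)/M)_l\big|.$$
Now fix two parameter values $\theta$ and $\vartheta$. By (A.8), the map
$$q\mapsto\Big(q(\theta_l),\ \frac1M\int_0^1q'\big(\theta_l+t(\vartheta_l-\theta_l)\big)\,dt\Big)_l$$
differs from $q\mapsto(q(x_l),q'(x_l)/M)_l$ by at most $C\tau$ in norm. For small $\tau$, it is therefore a bijection from $\mathcal P_{2M}$ onto $\mathbb C^{2M}$, and its inverse has norm at most $C$.

Let $\Lambda_1=\{l:\theta_l\ne\vartheta_l\}$. On this set, $M|\theta_l-\vartheta_l|\ge\tau/S$. For each $z$ supported on $\Lambda_1$, we thus obtain $q$, depending linearly on $z$, with
$$q(\theta_l)=0\quad\text{and}\quad q(\vartheta_l)=z_l\quad\text{for all }l,\qquad\|q\|\le CS|z|.$$

*Comparison of the quadratic forms.* By (A.9), the peaks at $\theta_l$ contribute at most $C(n/N)^2\|q\|^2$ to $\int|Gq|^2H_\theta\,d\mu$. The same bound holds for the peaks at $-\theta_l$. Indeed, $G(-\theta_l+y)\le a/N$ for $|y|<w/4$, and the remaining $y$ have $\psi$-mass at most $C/(Nw)^2$. Also $\int|Gq|^2f_*\,d\mu\le2M(a/N)^2\|q\|^2$. Altogether,
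$$\int|Gq|^2f_\theta\,d\mu\le Ca(n/N)^2\|q\|^2\le CaS^{-2}|z|^2 .$$

On the other hand, at least half the mass of $\psi$ lies in $|y|\le C/N$. For these $y$ and large $C_0$, we have $G(\vartheta_l+y)\ge1/2$ for $l\in\Lambda$. By (A.9), the vector $(q(\vartheta_l+y))_l$ is within $|z|/2$ of $z$. Hence
$$\int|Gq|^2f_\vartheta\,d\mu\ge a|z|^2/32 .$$
Since $Gq$ uses at most $n$ consecutive frequencies, $T(f_\theta)^{-1}T(f_\vartheta)$ has at least $|\Lambda_1|$ eigenvalues exceeding $cS^2$.

*Information.* The Hellinger affinity $\rho(\theta,\vartheta)$ of the two Gaussian laws is the product of $(2\sqrt\lambda/(1+\lambda))^{1/2}$ over the eigenvalues $\lambda$ of that matrix. It is thus at most $(C/S)^{|\Lambda_1|/2}$. For independent uniform $\theta,\vartheta$ and large $C_0$,
$$E\rho(\theta,\vartheta)\le\big(1/S+\sqrt{C/S}\big)^{|\Lambda|}\le S^{-|\Lambda|/4}.$$
Let $L_\theta$ be the likelihood. As in Kolchinsky and Tracey (2017), the variational formula for information and Jensen's inequality give
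$$I(\theta;Y)\ge E\log\frac{\sqrt{L_\theta(Y)}}{E_\vartheta\sqrt{L_\vartheta(Y)}}\ge-\log E\rho(\theta,\vartheta)\ge\frac{|\Lambda|}4\log S.\qquad■$$

LEMMA 5. *Assume Condition 1 and $\Omega=\infty$. Then the members of $\mathcal F$ are infinitely differentiable, and their zeros have bounded order. With $\kappa$ as in Theorem 2,*
$$\sup_{f\in\mathcal F}\int\log(1+\epsilon/f)\,d\mu\le C\epsilon^{1/(2\kappa)}\qquad(\epsilon>0).$$

**Proof.** The envelope decays faster than every power, and the constraints $v_i\ge1$ are closed. Thus $\mathcal F$ is compact in $C^\infty$.

For large $s$, let $g_s$ be the right derivative of $y\mapsto\omega(e^y)$ at $s\log2$, and put $l_s=\lfloor g_s/2\rfloor$. The sequence $l_s$ is nondecreasing and unbounded. Convexity gives $\omega(2^s)\le C+\sum_{t\le s}g_t$. By Young's convolution inequality, $\Omega=\infty$ then forces $\sum l_s^22^{-s}=\infty$.

Convexity also gives $\omega(t)\ge g_s\log(t/2^s)$ for $t\ge2^s$. Hence
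$$\sup|f^{(l_s)}|\le C\sup_{t\ge1}t^{l_s}e^{-\omega(t)/2}\le C2^{sl_s}.$$
Suppose that $f$ has a zero of infinite order at $x_0$. By Taylor's theorem, $f\le Ce^{-l_s}$ within distance $e^{-2}l_s2^{-s}$ of $x_0$. Taking $C\ge\sup f$ and summing by parts, we get
$$\int\log(C/f)\,d\mu\ge c\sum_s(l_s-l_{s-1})l_s2^{-s}\ge\frac c2\sum_s(l_s^2-l_{s-1}^2)2^{-s}=\infty.$$
This contradicts $\int\log f\,d\mu\ge0$.

By compactness, the orders of the zeros are therefore bounded. The largest is even because $f\ge0$. Compactness also gives $\max_{0\le l\le2k}|f^{(l)}(x)|\ge c$ for all $f$ and $x$. If $k=0$, the conclusion is immediate.

Let $k\ge1$. Divide the circle into a bounded number of arcs, on each of which one of these derivatives has modulus at least $c/2$. If $|f^{(l)}|\ge c/2$ on an interval and $l\ge1$, then the part of the interval where $|f|\le t$ has length at most $Ct^{1/l}$ (see Carbery, Christ, and Wright, 1999). Thus $\mu\{f\le t\}\le Ct^{1/(2k)}$. Integrating this bound against $\epsilon\,dt/(t(t+\epsilon))$ proves the lemma. ■

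LEMMA 6. *Assume Conditions 1 and 2 and $\omega(t)/\log t\to\infty$, and put $W=\omega(n)$. There is a family $\mathcal G$ of nonnegative step functions with positive integrals such that $\log|\mathcal G|\le C(n/W)\log W$ and, for each $f\in\mathcal F$, some $g\in\mathcal G$ satisfies*
$$g\le f,\qquad\int(1-g/f)\,d\mu\le C/W.$$

**Proof.** After dividing by a constant, we may assume that $f\le1$ and $\int\log(1/f)\,d\mu\le C$. Let $L=c_0W$, with $c_0$ small, and put
$$\ell_s=4^{-s}L,\qquad n_s=8^{-s}n,\qquad0\le s\le\bar s,$$
where $\bar s$ is the last index with $\ell_s\ge1$. Since $W\le C\sqrt n$, every $n_s$ is at least $cn^{1/4}$. Condition 2 gives $\omega(n_s)\ge8^{-s/2}W\ge3^{-s}W$, and so
$$\sup|f-p_{n_s}|\le\exp\big(-(4/3)^s\ell_s/(2c_0)\big).\tag{A.10}$$

*Selection of arcs.* Let $M$ be a power of two in $[n/L,2n/L)$. Consider the nested partitions of the circle into $2^{-s}M$ equal arcs. Their lengths $y_s$ satisfy $n_sy_s\le2\pi\ell_s$.

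Going from $s=\bar s$ down to $s=0$, select an arc if it is not contained in one already selected and the maximum of $f$ on it is at least $e^{-\ell_s}$. An arc selected at a level $s<\bar s$ lies in $\{f<e^{-\ell_s/4}\}$. The arcs selected at level $s$ therefore have total measure at most $C/\ell_s$, and this is trivially true at level $\bar s$. The uncovered set has measure at most $C/L$. Put $g=0$ there.

*Approximation on a selected arc.* We use the following minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $F$ be holomorphic on $|z|\le2eR$, with $F(0)=1$, and let $0<\eta\le1$. Then, on $|z|\le R$ and outside discs whose radii sum to at most $4\eta R$,
$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|=2eR}|F|.$$

Fix an arc selected at level $s$, write $p=p_{n_s}$, and let $x_0$ maximize $f$ on the arc. For small $c_0$, we have $p(x_0)\ge e^{-\ell_s}/2$. Bernstein's inequality gives $|p(z)|\le2e^{n_s|\operatorname{Im}z|}$. Apply the theorem to $p(x_0+z)/p(x_0)$, with $R=y_s$ and $\eta=8^{-s}$. Outside a fraction $C8^{-s}$ of the arc, we obtain
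$$|p|\ge e^{-b_s},\qquad b_s=C_1(s+1)\ell_s,$$
where $C_1\ge3$ is an absolute constant.

Choose $c_0$ so that (A.10) is at most $e^{-2b_s}/4$ for all $s$. Since $|p^{(j)}|\le2n_s^j$ on the real line, the Taylor polynomial of $p$ at $x_0$ of degree $d_s=\lceil Cb_s\rceil$ has error at most $e^{-2b_s}/4$ on the arc. Subtracting $e^{-2b_s}/2$ gives a real polynomial $P$ with
$$f-e^{-2b_s}\le P\le f$$
on the arc. Outside the exceptional fraction, $P\ge(1-2e^{-b_s})f$ and $P\ge e^{-b_s-2}$. Note that $e^{-b_s}\le8^{-s}$ and $b_s,d_s\le CL$.

*Discretization.* Round $P$ down to one of the $O(L^2)$ levels $e^{-j/L}$, $0\le j\le\lceil L(b_s+2)\rceil$, using the value zero below the last level. Split the arc into $\lceil L^4\rceil$ equal pieces. Put $g=0$ on the pieces where $P$ is not monotone, of which there are at most $d_s$. On each other piece, let $g$ be the smaller of the two rounded endpoint values. Then $0\le g\le f$.

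The rounded polynomial is nonconstant on at most $Cd_sL^2\le CL^3$ pieces. The average of $1-g/f$ over the arc is thus at most $C(8^{-s}+1/L)$. Summing over the arcs gives
$$\int(1-g/f)\,d\mu\le\frac CL+C\sum_s\frac{8^{-s}}{\ell_s}\le\frac CL .$$

*Counting.* Let $\mathcal G$ consist of all functions obtained in this way. On a given arc, the rounded endpoint values are determined by $O(L^6)$ affine inequalities in $d_s+1$ coefficients. By Sauer's lemma, there are at most $(CL^6)^{d_s+1}$ patterns. The nonmonotone pieces can be chosen in at most $(CL^4)^{d_s}$ ways.

There are at most $2^{2M}$ selections of arcs, and each has at most $C2^{-s}M/\ell_s$ arcs at level $s$. Therefore
$$\log|\mathcal G|\le2M+C\sum_s2^{-s}M(s+1)\log L\le C\frac nW\log W.\qquad■$$
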